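# A Short Primal-Dual Analysis for CMDPs with Non-stationary Objectives and Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the guarantees of Ding and Lavaei for PROPD-PPO, a restarted optimistic primal-dual method for episodic constrained Markov decision processes (CMDPs) whose rewards, utilities and transitions drift. Their four main theorems bound the dynamic regret and the constraint violation in linear kernel and tabular CMDPs, assuming either known local variation budgets or strict feasibility. We derive all four rates from two lemmas, one on policy evaluation and one on the primal-dual update. The proof uses a single comparator per epoch and needs no perturbation theory for visitation measures. We also show that the first of the four theorems is false with its printed tuning. We therefore prove the rates for a corrected tuning, whose main changes are to the dual regularization and the local-variation bonus.

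## 1 Introduction

In safe reinforcement learning (RL), an agent maximizes reward while keeping its expected utility above a threshold. The usual model is the CMDP (Altman 1999). When the environment changes between episodes, the agent has to track a moving optimum while meeting a moving constraint.

Ding and Lavaei (2023), cited below as [DL], introduced PROPD-PPO for this problem and stated the rates in Table 1. Their analysis follows the optimal policy from episode to episode and takes more than thirty lemmas. The main difficulty is that each change of comparator is multiplied by the dual variable, which can be polynomially large when strict feasibility fails.

Our contributions are the following.

- We compare a whole epoch with one policy, the optimum of the episode with the largest threshold. This gives a single inequality (Lemma 2) that controls regret and violation in all four settings.
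- Under strict feasibility, we cut each epoch at the last time the dual variable reaches its cap. The violation then telescopes, and no optimal multipliers have to be tracked.
- We show that the printed tuning of the first theorem of [DL] does not attain its rate (Proposition 1). Section 5.3 lists the differences between our statements and the printed ones.

| Setting | Assumption | Dynamic regret | Constraint violation |
|---|---|---|---|
| Linear kernel | local budgets | $d^{9/8}H^{5/2}M^{3/4}B^{1/3}$ | same |
| Linear kernel | margin $\gamma$ | $\gamma^{-1}d^{9/8}H^{5/2}M^{3/4}B^{1/3}$ | same |
| Tabular | local budgets | $\kappa H^{5/3}M^{(1+\rho)/2}B^{1/3}$ | $\kappa H^{5/3}M^{(2-\rho)/2}B^{1/3}$ |
| Tabular | margin $\gamma$ | $\gamma^{-1}\kappa H^{5/2}M^{2/3}B^{1/3}$ | same |

*Table 1. The rates stated in [DL] and proved here, up to logarithms. There are $M$ episodes of length $H$, $B$ is the total variation budget, $\kappa=|\mathcal S|^{2/3}|\mathcal A|^{1/3}$, and $\rho\in[\frac13,\frac12]$.*

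### 1.1 Related work

**Non-stationary RL.** Restarting and freezing a comparator on each block is a standard device (Besbes, Gur and Zeevi 2015). Fei et al. (2020) and Zhong et al. (2021) use restarts in policy optimization. We take the value-difference identity from Cai et al. (2020) and Shani et al. (2020). Widening the confidence radius by a known local variation is due to Zhou et al. (2022). The projection bound that we use for the regression bias appears in Zanette et al. (2020).

**CMDP.** Optimistic primal-dual policy optimization was developed by Efroni, Mannor and Pirotta (2020) and Ding et al. (2021). Cancelling the primal second-order term with a dual regularizer, and then optimizing over the multiplier, is due to Mahdavi, Jin and Yang (2012). Yu, Bae and Lee (2026a, b) use regularization at the scale $\alpha H^3$ that we adopt, in a setting with fixed transitions. They also point out that the usual strong-duality argument is hard to apply when rewards change. Wei et al. (2023) treat non-stationary CMDPs with different, model-free algorithms, and Si Salem (2026) treats constrained bandits. Both assume strict feasibility. We know of no other proof of the results in Table 1.

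## 2 Preliminaries

**Model.** The state space $\mathcal S$ is measurable and the action set $\mathcal A$ is finite. Episode $m\in[M]$ starts at $x_1$ and has $H$ steps. It has kernels $\mathbb P_h^m$, rewards and utilities $r_h^m,g_h^m:\mathcal S\times\mathcal A\to[0,1]$, and a known threshold $b_m\in(0,H]$. The agent observes rewards and utilities only along its trajectory $(x_h^m,a_h^m)_h$.

Policies are Markov and randomized. We write $\mathbb E_{\pi,m}$ for the expectation over a trajectory of $\pi$ in model $m$. For $\diamond\in\{r,g\}$, put $V_\diamond^{\pi,m}=\mathbb E_{\pi,m}\sum_h\diamond_h^m(x_h,a_h)$.

**Performance metrics.** Let $\pi^{\star,m}$ maximize $V_r^{\pi,m}$ subject to $V_g^{\pi,m}\ge b_m$, and let $V^{\star,m}$ be the maximum. If the agent plays $\pi^1,\dots,\pi^M$, then
$$
\mathrm{DR}=\sum_m\big(V^{\star,m}-V_r^{\pi^m,m}\big),\qquad
\mathrm{CV}=\Big[\sum_m\big(b_m-V_g^{\pi^m,m}\big)\Big]_+ .
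$$
The notation $\widetilde O$ hides absolute constants and logarithmic factors.

**Linear function approximation.**

**Assumption 1 (Linear kernel CMDP).** There are known features $\psi,\varphi$ of dimension at most $d$ such that
$$
\mathbb P_h^m(x'|x,a)=\langle\psi(x,a,x'),\theta_h^m\rangle,\qquad \diamond_h^m(x,a)=\langle\varphi(x,a),\theta_{\diamond,h}^m\rangle .
$$
All parameter vectors have norm at most $\sqrt d$, and $\|\varphi\|\le1$. For every $V:\mathcal S\to[0,H]$, we have $\|\int\psi(x,a,x')V(x')dx'\|\le\sqrt dH$.

**Variation budget.** Define
$$
B_{\mathbb P}=\sum_{m\ge2,h}\|\theta_h^m-\theta_h^{m-1}\|,\qquad
B_\diamond=\sum_{m\ge2,h}\|\theta_{\diamond,h}^m-\theta_{\diamond,h}^{m-1}\|,
$$
$$
B_\star=\sum_{m\ge2,h}\sup_x\|\pi_h^{\star,m}(\cdot|x)-\pi_h^{\star,m-1}(\cdot|x)\|_1 .
$$
In the tabular case, $\mathcal S$ is finite and $\theta_{\diamond,h}^m$ is the table $\diamond_h^m$. The summand of $B_{\mathbb P}$ is then $\max_{x,a}\|(\mathbb P_h^m-\mathbb P_h^{m-1})(\cdot|x,a)\|_1$. Put $\nu=\sqrt d$ in the linear case and $\nu=1$ in the tabular case, and let
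$$
B_\Delta=B_{\mathbb P}+B_r+B_g,\qquad B=\nu B_\Delta+B_\star .
$$
The agent knows $B_\Delta$ and $B_\star$. Upper bounds serve equally well, and we take $B\ge1$.

For an interval $I$ of episodes, an extra subscript $I$ restricts a budget to the terms with $m-1,m\in I$. Put $\delta_\diamond(I)=B_{\diamond,I}+\nu HB_{\mathbb P,I}$, and let $\delta_{\diamond,h}(I)$ be the part of it that comes from step $h$. For $k,m\in I$ and $V:\mathcal S\to[0,H]$, we have pointwise
$$
|\diamond_h^k-\diamond_h^m|+|(\mathbb P_h^k-\mathbb P_h^m)V|\le\delta_{\diamond,h}(I). \tag{1}
$$
Over disjoint intervals, $\delta(I):=\delta_r(I)+\delta_g(I)$ sums to at most $2\nu HB_\Delta$.

## 3 Assumptions on the time-varying constraints

Split $[M]$ into consecutive *epochs* $\mathcal E$ of length $L$. As in [DL], one of the following two assumptions is in force.

**Assumption 2 (Local budgets).** Every episode is feasible, and $B_{g,\mathcal E}$ and $B_{\mathbb P,\mathcal E}$ are known for every epoch.

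**Assumption 3 (Uniform strict feasibility).** For a known $\gamma\in(0,1]$, every episode $m$ has a policy $\bar\pi^m$ with $V_g^{\bar\pi^m,m}\ge b_m+\gamma$.

## 4 Safe exploration under non-stationarity

### 4.1 High-level idea

Within an epoch, the policy at each state follows exponential weights, so it competes with any fixed policy. Suppose the utility estimate is optimistic for every model of the epoch. Then the optimum of the episode with the largest threshold looks feasible throughout the epoch, and the dual variable multiplies no error. Assumption 2 lets us arrange this. Under Assumption 3 an error remains, but the dual variable is capped.

### 4.2 Policy improvement and dual update

At the first episode of each epoch, $\pi^m$ is uniform. Within the epoch,
$$
\pi_h^{m+1}(a|x)\propto\pi_h^m(a|x)\exp\big(\alpha(Q_{r,h}^m+\mu^mQ_{g,h}^m)(x,a)\big).
$$
The dual variable starts at $\mu^1=0$ and is never restarted:
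$$
\mu^{m+1}=\mathrm{Proj}_{[0,\chi]}\big(\mu^m+\eta(c_m-\xi\mu^m)\big),\qquad c_m:=b_m-v_g^m .
$$
We take $\xi=\alpha H^3$. The cap is $\chi=\infty$ under Assumption 2 and $\chi=2H/\gamma$ under Assumption 3. The estimates $Q^m_{\diamond,h}$ and $v_g^m$ are defined next.

### 4.3 Periodically restarted optimistic policy evaluation

Split $[M]$ also into *windows* $\mathcal W$ of length $W$. The data for episode $m$ are the earlier episodes $\tau$ of its window. Given pairs $(z_\tau,y_\tau)$, put $\Lambda=\mathrm{Id}+\sum_\tau z_\tau z_\tau^\top$. At a query $z$, ridge regression has *prediction* $z^\top\Lambda^{-1}\sum_\tau z_\tau y_\tau$ and *width* $\|z\|_{\Lambda^{-1}}$.

Set $V_{\diamond,H+1}^m=0$. For $h=H,\dots,1$ and each $\diamond$, run the two regressions below. In each, $z_\tau=z^\tau(x_h^\tau,a_h^\tau)$ and the query is $z^m(x,a)$.

1. Take $z^\tau=\varphi$ and $y_\tau=\diamond_h^\tau(x_h^\tau,a_h^\tau)$.
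2. Take $z^\tau=\int\psi(\cdot,\cdot,x')V_{\diamond,h+1}^\tau(x')dx'$ and $y_\tau=V_{\diamond,h+1}^\tau(x_{h+1}^\tau)$.

In the tabular case, both regressions use the indicator vector of $(x,a)$, and the second has $y_\tau=V_{\diamond,h+1}^m(x_{h+1}^\tau)$.

Let $\widehat Q_{\diamond,h}^m$ be the sum of the two predictions and $\sigma_{\diamond,h}^m$ the sum of the two widths. Define
$$
Q_{\diamond,h}^m=\mathrm{Proj}_{[0,H-h+1]}\big(\widehat Q_{\diamond,h}^m+\beta_\diamond\sigma_{\diamond,h}^m\big),\qquad
V_{\diamond,h}^m(x)=\langle Q_{\diamond,h}^m(x,\cdot),\pi_h^m(\cdot|x)\rangle,
$$
and put $v_r^m=V_{r,1}^m(x_1)$ and $v_g^m=V_{g,1}^m(x_1)+s_m$.

Fix $p\in(0,1)$ and a large absolute constant $C$. Let $\beta=CH\sqrt{d\log(2dHM/p)}$ in the linear case and $\beta=CH\sqrt{|\mathcal S|\log(2|\mathcal S||\mathcal A|HM/p)}$ in the tabular case. We take $\beta_r=\beta_g=\beta$ and $s_m=0$, except for the following local-variation bonus under Assumption 2. For $m\in\mathcal E$,
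$$
\beta_g=\beta+\sqrt W\,\delta_g(\mathcal E)\quad\text{(linear)},\qquad
s_m=\min\{\delta_g(\mathcal E),H^2\}\quad\text{(tabular)}. \tag{2}
$$

## 5 Main results

Each bound holds with probability at least $1-p$. Periods are rounded up, and $W$ is capped at $M$. In Theorem 1, $W$ is capped at $\lceil L\rceil$, and $L$ is then rounded up to a multiple of $W$. Under Assumption 2, every window therefore lies inside an epoch.

### 5.1 Linear kernel CMDP

**Theorem 1 (Assumptions 1 and 2).** Let $\alpha=H^{-1}M^{-1/2}B^{1/3}$, $L=M^{3/4}B^{-2/3}$, $\eta=M^{-1/2}$ and $W=d^{-1/4}H^{-1}(M/B_\Delta)^{1/2}$. Then
$$
\mathrm{DR},\ \mathrm{CV}\le\widetilde O\big(d^{9/8}H^{5/2}M^{3/4}B^{1/3}\big).
$$

**Theorem 2 (Assumptions 1 and 3).** Let $\alpha=\gamma H^{-3/2}(B/M)^{1/3}$ and $L=(M/B)^{2/3}$, with $\eta$ and $W$ as in Theorem 1. Then
$$
\mathrm{DR},\ \mathrm{CV}\le\widetilde O\big(\gamma^{-1}d^{9/8}H^{5/2}M^{3/4}B^{1/3}\big).
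$$

### 5.2 Tabular CMDP

**Theorem 3 (Assumption 2).** For $\rho\in[\frac13,\frac12]$, let $\alpha=H^{-4/3}M^{-\rho}B^{1/3}$, $L=W=\kappa H^{2/3}M^{(1+\rho)/2}B^{-2/3}$ and $\eta=H^{-7/3}M^{-1/2}$. Then
$$
\mathrm{DR}\le\widetilde O\big(\kappa H^{5/3}M^{(1+\rho)/2}B^{1/3}\big),\qquad
\mathrm{CV}\le\widetilde O\big(\kappa H^{5/3}M^{(2-\rho)/2}B^{1/3}\big).
$$

**Theorem 4 (Assumption 3).** Let $\alpha,L,\eta$ be as in Theorem 2, and let $W=\kappa(M/B_\Delta)^{2/3}$. Then
$$
\mathrm{DR},\ \mathrm{CV}\le\widetilde O\big(\gamma^{-1}\kappa H^{5/2}M^{2/3}B^{1/3}\big).
$$

### 5.3 Comparison with the printed statements

**Conventions.** We have made explicit some conventions on which the proofs of [DL] rely. These are $B\ge1$, $\gamma\le1$, $\|\varphi\|\le1$, and the pairing of $b_m$ with the estimate from the same episode in the dual step. Their tabular proof also uses (1) with $\nu=1$, which calls for our row-wise norm, although their definition is Euclidean. With the Euclidean $B_{\mathbb P}$, our tabular bounds lose a factor of at most $|\mathcal S|^{1/6}$.

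**Tuning.** In Theorems 1, 2 and 4, the values of $\alpha,L,\eta,W$ are the printed ones, apart from rounding and caps. The changes are as follows.

- We use $\xi=\alpha H^3$, where [DL] use $2\alpha H^2$ or $0$. Their proof does not sum the second-order term of exponential weights over the $H$ steps.
- The bonus (2) replaces a constant $LV$ that [DL] add to $Q_{g,h}^m$ under Assumption 2. Their proof charges a change of comparator to the reward but not to the $\mu^m$-weighted utility.
- The logarithm in $\beta$ is enlarged to cover all windows and steps.
- Theorem 3 is retuned. We neither prove nor refute its printed tuning.

Under Assumption 3, the printed value of $\xi$ can be kept at a small cost.

**Corollary 1.** With $\xi=0$, the violation bounds of Theorems 2 and 4 still hold. The regret bound of Theorem 2 holds when $M\ge H^{12}$, and that of Theorem 4 holds with an extra factor $H$.

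For Theorem 1, some change is unavoidable. [DL] define local budgets on epochs but use them on windows in their appendix, so we consider both readings.

**Proposition 1.** Take $\alpha,L,\eta,W$ as in Theorem 1, with the printed $\xi=2\alpha H^2$, $\beta_r=\beta_g=\Theta(\sqrt{\log M})$ and $LV$. There are instances with $d,H,B=\Theta(1)$ on which:

1. $\mathrm{CV}=\Omega(M)$, if $LV$ uses the budgets of epochs;
2. $\mathrm{DR}=\Omega(M^{4/5})$ with probability $1-o(1)$, if $LV$ uses the budgets of windows.

Appendix C proves Proposition 1. Nothing else depends on it.

## 6 Proof of the main results

The first lemma collects what we need about the estimates. It is proved in Appendix A.

**Lemma 1 (Evaluation).** With probability at least $1-p$, there are numbers $0\le\varepsilon_m\le e_m$ with the following properties. For all $k,m$ in a common epoch, all policies $\pi$ and both $\diamond$:

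- **(a)** $|V^{\star,k}-V^{\star,m}|\le\varepsilon_m$.
- **(b)** $V_\diamond^{\pi,k}-v_\diamond^m\le\sum_h\mathbb E_{\pi,k}\big[Q_{\diamond,h}^m(x_h,a_h)-V_{\diamond,h}^m(x_h)\big]+\varepsilon_m$. Under Assumption 2, the term $\varepsilon_m$ can be omitted for $\diamond=g$.
- **(c)** $|V_\diamond^{\pi^m,k}-v_\diamond^m|\le e_m$.

The sums $D=\sum_m\varepsilon_m$ and $E=\sum_me_m$ satisfy
$$
\begin{aligned}
\text{linear:}\quad&D=O(HLB+dH^2W^{3/2}B_\Delta),&&E=\widetilde O\big(D+dH^2M/\sqrt W+\sqrt dH^2LB\big),\\
\text{tabular:}\quad&D=O(HLB+HWB_\Delta),&&E=\widetilde O\big(D+\kappa^{3/2}H^2M/\sqrt W\big).
\end{aligned}
$$

We work on this event. Put $G=2H^2$ in Theorem 3 and $G=H$ otherwise, so that $|c_m|\le G$. Put $\chi'=0$ under Assumption 2 and $\chi'=\chi$ under Assumption 3. Define
$$
\Delta_{\mathcal E}=\frac{H\log|\mathcal A|}{\alpha}+\sum_{m\in\mathcal E}\big(\alpha H^3+2\eta G^2+(2+\chi')\varepsilon_m\big),\qquad
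\Delta=\sum_{\mathcal E}\Delta_{\mathcal E},\qquad K=\xi M+\frac1\eta .
$$

**Lemma 2 (Primal-dual inequality).** Suppose $\eta\xi\le1$. For every initial segment $J=\{\ell,\dots,n\}$ of an epoch $\mathcal E$ and every finite $\mu\in[0,\chi]$,
$$
\sum_{m\in J}\big(V^{\star,m}-v_r^m+\mu c_m\big)\le\Delta_{\mathcal E}+\frac{\xi|J|\mu^2}{2}+\frac{(\mu^\ell-\mu)^2-(\mu^{n+1}-\mu)^2}{2\eta}. \tag{3}
$$

*Proof.* Choose $k\in J$ with the largest $b_k$, and let $\pi=\pi^{\star,k}$. For $m\in J$ we have $V_g^{\pi,k}\ge b_k\ge b_m$. By (a),
$$
V^{\star,m}-v_r^m+\mu^mc_m\le(V_r^{\pi,k}-v_r^m)+\mu^m(V_g^{\pi,k}-v_g^m)+\varepsilon_m .
$$
Apply (b) to both differences and sum over $J$. The expectation $\mathbb E_{\pi,k}$ does not depend on $m$, so the sum moves inside it. At each $(h,x)$, the policy runs exponential weights with gains in $[0,(1+\mu^m)H]$. Fact 1 of Appendix B therefore gives
$$
\sum_{m\in J}\big(V^{\star,m}-v_r^m+\mu^mc_m\big)\le\frac{H\log|\mathcal A|}{\alpha}+\sum_{m\in J}\Big(\frac{\alpha H^3}{4}\big(1+(\mu^m)^2\big)+(2+\chi')\varepsilon_m\Big). \tag{4}
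$$

Since $c_m\le H$ and $\eta\xi\le1$, induction gives $\xi\mu^m\le H$. Hence $|c_m-\xi\mu^m|\le2G$. Expand $(\mu^{m+1}-\mu)^2$ using non-expansiveness of the projection, and use $\mu^m(\mu-\mu^m)\le\frac12(\mu^2-(\mu^m)^2)$. This yields
$$
(\mu-\mu^m)c_m\le\frac{(\mu^m-\mu)^2-(\mu^{m+1}-\mu)^2}{2\eta}+2\eta G^2+\frac\xi2\big(\mu^2-(\mu^m)^2\big).
$$
Sum over $J$ and add (4). The coefficient of $(\mu^m)^2$ is $\alpha H^3/4-\xi/2\le0$, which proves (3). ∎

### 6.1 Dynamic regret

Summing (3) over all epochs gives
$$
\sum_m(V^{\star,m}-v_r^m)+\mu U\le\Delta+\frac{K\mu^2}{2},\qquad U:=\sum_mc_m . \tag{5}
$$
Taking $\mu=0$ and using (c), we obtain
$$
\mathrm{DR}\le\Delta+E. \tag{6}
$$

### 6.2 Constraint violation

By (c), $\mathrm{CV}\le U_++E$.

**Under Assumption 2.** The first sum in (5) is at least $-HM$. Taking $\mu=U_+/K$ gives
$$
\mathrm{CV}\le E+\sqrt{2K(HM+\Delta)}. \tag{7}
$$

**Under Assumption 3.** Whenever $\mu^{m+1}<\chi$, the dual update itself gives
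$$
c_m\le\xi\chi+(\mu^{m+1}-\mu^m)/\eta. \tag{8}
$$
Consider an epoch in which the cap is reached. Let $J=\{\ell,\dots,n\}$ be its initial segment ending at the last $n$ with $\mu^{n+1}=\chi$. Write $U_J=\sum_Jc_m$ and $E_J=\sum_Je_m$. We claim that
$$
U_J\le2\Delta_{\mathcal E}/\chi+3E_J+\xi\chi|J|+(\mu^{n+1}-\mu^\ell)/\eta. \tag{9}
$$
The right side is nonnegative, so we may assume $U_J>0$.

Choose $j\in J$ with the smallest $b_j$. Let $\bar r$ and $\bar g$ be the averages of $V_r^{\pi^m,j}$ and $V_g^{\pi^m,j}$ over $m\in J$, and put $t=(b_j-\bar g)_+$. By (c), $|J|t\le U_J+E_J$.

In model $j$, follow $\bar\pi^j$ with probability $t/(t+\gamma)$, and otherwise follow $\pi^m$ for a uniformly random $m\in J$. This mixture has utility at least $b_j$. By Fact 3, its reward is at most $V^{\star,j}$. Hence $\bar r\le(1+t/\gamma)V^{\star,j}\le V^{\star,j}+\chi t/2$. With (a) and (c), this gives
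$$
\sum_{m\in J}(v_r^m-V^{\star,m})\le\frac\chi2(U_J+E_J)+2E_J .
$$
Add (3) with $\mu=\chi$, and bound $(\chi-\mu^\ell)^2$ by $\chi(\chi-\mu^\ell)$. Dividing by $\chi/2\ge1$ proves (9).

Now sum (9) over these segments and (8) over all remaining episodes. The dual terms telescope to at most $\chi/\eta$, so
$$
\mathrm{CV}\le4E+2\Delta/\chi+\chi K. \tag{10}
$$

### 6.3 Substituting the parameters

Let $R$ be the regret rate in the relevant row of Table 1. We may assume $R\le HM$, since otherwise both claims are trivial. This assumption implies that the unrounded periods satisfy $W\ge1$ and $1\le L\le M$, so rounding costs only constants. It also gives $\xi\le R/M\le H$ and $\eta\le1/H$, so Lemma 2 applies.

Using $B_\Delta^{1/4}\le B^{1/3}$, we obtain the following bounds. Each entry is to be multiplied by $\widetilde O(B^{1/3})$.

| Theorem | $HM/(\alpha L)$ | $\alpha H^3M$ | $D$ | $E$ |
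|---|---|---|---|---|
| 1 | $H^2M^{3/4}$ | $H^2M^{1/2}$ | $d^{5/8}HM^{3/4}$ | $d^{9/8}H^{5/2}M^{3/4}$ |
| 2 | $\gamma^{-1}H^{5/2}M^{2/3}$ | $\gamma H^{3/2}M^{2/3}$ | $d^{5/8}HM^{3/4}$ | $d^{9/8}H^{5/2}M^{3/4}$ |
| 3 | $H^{5/3}M^{(1+\rho)/2}$ | $H^{5/3}M^{1-\rho}$ | $\kappa H^{5/3}M^{(1+\rho)/2}$ | $\kappa H^{5/3}M^{(1+\rho)/2}$ |
| 4 | $\gamma^{-1}H^{5/2}M^{2/3}$ | $\gamma H^{3/2}M^{2/3}$ | $\kappa HM^{2/3}$ | $\kappa H^2M^{2/3}$ |

The entries remain valid when $W$ is capped. In the linear case we then have $M/\sqrt W\le M^{2/3}B^{1/3}$. In Theorem 4 we then have $W=M$, and $\kappa^{3/2}\sqrt M\le\kappa M^{2/3}$ because $R\le HM$.

The term $\eta G^2M$ equals $4H^{5/3}\sqrt M$ in Theorem 3 and $H^2\sqrt M$ otherwise. Thus $\Delta+E=\widetilde O(R)$ in every row, and (6) gives the four regret bounds.

In Theorems 2 and 4, $\chi K=O(R)$, so (10) gives the violation bound. In Theorems 1 and 3 we use (7) with $\Delta=\widetilde O(HM)$. There $\sqrt{KHM}$ is at most a constant times
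$$
H^{3/2}M^{3/4}B^{1/6}\qquad\text{and}\qquad H^{4/3}M^{1-\rho/2}B^{1/6}+H^{5/3}M^{3/4},
$$
respectively. Since $\rho\le\frac12$, these terms and $E$ are within the stated violation bounds. This proves Theorems 1–4. ∎

*Proof of Corollary 1.* When $\xi=0$, bound $(\mu^m)^2$ in (4) by $\chi^2$. This adds $\gamma^{-1}H^{7/2}M^{2/3}B^{1/3}$ to $\Delta$ and changes nothing else. Now apply (6) and (10). ∎

## 7 Conclusion

All four rates follow from one evaluation lemma and inequality (3). The largest threshold in an epoch supplies a comparator, and the smallest limits the reward that can be gained by violating the constraint. The gap in the original analysis is closed by making the utility estimate optimistic for every model of the epoch. It remains open whether Theorem 4 keeps its dependence on $H$ when $\xi=0$.

## References

- Abbasi-Yadkori, Y.; Pál, D.; Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. *NeurIPS*.
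- Altman, E. 1999. *Constrained Markov Decision Processes*. CRC Press.
- Besbes, O.; Gur, Y.; Zeevi, A. 2015. Non-stationary stochastic optimization. *Operations Research* 63(5).
- Cai, Q.; Yang, Z.; Jin, C.; Wang, Z. 2020. Provably efficient exploration in policy optimization. *ICML*.
- Derman, C.; Strauch, R. 1966. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.* 37.
- Ding, D.; Wei, X.; Yang, Z.; Wang, Z.; Jovanović, M. 2021. Provably efficient safe exploration via primal-dual policy optimization. *AISTATS*.
- [DL] Ding, Y.; Lavaei, J. 2023. Provably efficient primal-dual reinforcement learning for CMDPs with non-stationary objectives and constraints. *AAAI*; arXiv:2201.11965.
- Efroni, Y.; Mannor, S.; Pirotta, M. 2020. Exploration-exploitation in constrained MDPs. arXiv:2003.02189.
- Fei, Y.; Yang, Z.; Wang, Z.; Xie, Q. 2020. Dynamic regret of policy optimization in non-stationary environments. arXiv:2007.00148.
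- Mahdavi, M.; Jin, R.; Yang, T. 2012. Trading regret for efficiency: online convex optimization with long term constraints. *JMLR* 13.
- Shani, L.; Efroni, Y.; Rosenberg, A.; Mannor, S. 2020. Optimistic policy optimization with bandit feedback. *ICML*.
- Si Salem, T. 2026. Bandits in flux: adversarial constraints in dynamic environments. arXiv:2601.19867.
- Wei, H.; Ghosh, A.; Shroff, N.; Ying, L.; Zhou, X. 2023. Provably efficient model-free algorithms for non-stationary CMDPs. arXiv:2303.05733.
- Yu, K.; Bae, S.; Lee, D. 2026a. Near-optimal primal-dual algorithm for learning linear mixture CMDPs with adversarial rewards. arXiv:2603.27884.
- Yu, K.; Bae, S.; Lee, D. 2026b. Primal-dual policy optimization for linear CMDPs with adversarial losses. arXiv:2605.11535.
- Zanette, A.; Lazaric, A.; Kochenderfer, M.; Brunskill, E. 2020. Learning near optimal policies with low inherent Bellman error. *ICML*.
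- Zhong, H.; Chen, Z.; Yang, Z.; Wang, Z.; Szepesvári, C. 2021. Optimistic policy optimization is provably efficient in non-stationary MDPs. arXiv:2110.08984.
- Zhou, H.; Chen, J.; Varshney, L. R.; Jagmohan, A. 2022. Nonstationary reinforcement learning with linear function approximation. *TMLR*; arXiv:2010.04244.

## Appendix A. Model prediction error: proof of Lemma 1

**Value differences.** For any bounded functions $V_1,\dots,V_H$ and $V_{H+1}=0$, telescoping gives
$$
V_\diamond^{\pi,k}-V_1(x_1)=\sum_h\mathbb E_{\pi,k}\big[(\diamond_h^k+\mathbb P_h^kV_{h+1})(x_h,a_h)-V_h(x_h)\big].
$$
First let $V_h$ be the value functions of a policy $\pi'$ in model $m$. For $k,m\in I$, the Bellman equation and (1) give
$$
|V_\diamond^{\pi,k}-V_\diamond^{\pi',m}|\le\delta_\diamond(I)+H\sum_h\sup_x\|\pi_h(\cdot|x)-\pi'_h(\cdot|x)\|_1. \tag{11}
$$
Next let $V_h=V_{\diamond,h}^m$. Write $F_{\diamond,h}^{k,m}=\diamond_h^k+\mathbb P_h^kV_{\diamond,h+1}^m$ and $\iota_{\diamond,h}^{k,m}=F_{\diamond,h}^{k,m}-Q_{\diamond,h}^m$. Then
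$$
V_\diamond^{\pi,k}-V_{\diamond,1}^m(x_1)=\sum_h\mathbb E_{\pi,k}\big[\iota_{\diamond,h}^{k,m}+Q_{\diamond,h}^m-V_{\diamond,h}^m\big]. \tag{12}
$$

**Confidence bound.** We show that the following holds with probability at least $1-p/2$. For all $k,m,h,\diamond$ and every interval $I$ containing $k$ and the data episodes of $m$,
$$
|\widehat Q_{\diamond,h}^m-F_{\diamond,h}^{k,m}|\le\beta\sigma_{\diamond,h}^m+\delta_{\diamond,h}(I)\cdot
\begin{cases}\sqrt W\sigma_{\diamond,h}^m&\text{(linear)},\\ 1&\text{(tabular)}.\end{cases} \tag{13}
$$

*Linear case.* Consider either regression, and let $\theta$ be its parameter in model $k$. Then $y_\tau=\langle z_\tau,\theta\rangle+f_\tau+\zeta_\tau$. Here $\zeta_\tau$ is $y_\tau$ minus its conditional mean, and $|f_\tau|\le\delta_{\diamond,h}(I)$ by (1). The prediction error at $z$ is
$$
z^\top\Lambda^{-1}\Big(\sum_\tau z_\tau\zeta_\tau-\theta+\sum_\tau z_\tau f_\tau\Big).
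$$
By Fact 2(ii) and a union bound over windows, steps and $\diamond$, the first two terms in parentheses together have $\Lambda^{-1}$-norm at most $\beta$. This event does not depend on $k$.

Let $Z$ be the matrix with columns $z_\tau$. Since $Z^\top(\mathrm{Id}+ZZ^\top)^{-1}Z\preceq\mathrm{Id}$, the third term has $\Lambda^{-1}$-norm at most $\|f\|_2\le\sqrt W\delta_{\diamond,h}(I)$. Cauchy–Schwarz now gives (13).

*Tabular case.* Fix a pair $(x,a)$ visited $N$ times at step $h$, and put $V=V_{\diamond,h+1}^m$. Dropping indices and summing over these visits,
$$
(N+1)(\widehat Q-F)=\sum_\tau(\diamond_h^\tau+\mathbb P_h^\tau V-F)+\sum_\tau\big(V(x_{h+1}^\tau)-\mathbb P_h^\tau V\big)-F .
$$
By (1), the first sum has absolute value at most $N\delta_{\diamond,h}(I)$. The second is linear in $V$, so its absolute value over $[0,H]^{\mathcal S}$ is largest at one of the $2^{|\mathcal S|}$ vertices.

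Apply Fact 2(ii) with $z_\tau$ the scalar indicator of a visit, and take a union bound over vertices, pairs, steps and windows. This bounds the second sum in absolute value by $(\beta-H)\sqrt{N+1}$. Since $|F|\le H$ and $\sigma=2/\sqrt{N+1}$, (13) follows.

**Parts (a) and (b).** Put $\omega=2H\sqrt{dW}$ in the linear case and $\omega=1$ in the tabular case. Then $\omega$ bounds the last factor in (13). For $m$ in window $\mathcal W$ and epoch $\mathcal E$, define
$$
\varepsilon_m=\omega\,\delta(\mathcal W)+\delta(\mathcal E)+HB_{\star,\mathcal E}.
$$
Then $D\le2\omega W\nu HB_\Delta+2HLB$, as claimed. Part (a) follows from (11).

Since $F\in[0,H-h+1]$, the projection that defines $Q$ moves its argument toward $F$ without passing it. Thus (13) with $k=m$ and $I=\mathcal W$ gives
$$
-2\beta_\diamond\sigma_{\diamond,h}^m-\omega\,\delta_{\diamond,h}(\mathcal W)\le\iota_{\diamond,h}^{m,m}\le\omega\,\delta_{\diamond,h}(\mathcal W). \tag{14}
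$$
By (1), $\iota_{\diamond,h}^{k,m}\le\iota_{\diamond,h}^{m,m}+\delta_{\diamond,h}(\mathcal E)$ for $k\in\mathcal E$. Substituting in (12) proves (b) with the term $\varepsilon_m$.

Under Assumption 2 we have $\mathcal W\subseteq\mathcal E$, so (13) also applies with $I=\mathcal E$. In the linear case, (2) then gives $\iota_{g,h}^{k,m}\le0$. In the tabular case, $\iota_{g,h}^{k,m}\le\min\{\delta_{g,h}(\mathcal E),H\}$, and these bounds sum over $h$ to at most $s_m$. In both cases, (12) gives (b) for $g$ with no error term.

**Part (c).** Define
$$
e_m=2\varepsilon_m+\sum_{\diamond,h}\mathbb E_{\pi^m,m}|\iota_{\diamond,h}^{m,m}|.
$$
In (12) with $\pi=\pi^m$ and $k=m$, the terms $Q-V$ have mean zero. Together with (11) and $s_m\le\varepsilon_m$, this proves (c).

It remains to bound $E$. The policy $\pi^m$ and the functions $\iota^{m,m}_{\diamond,h}$ are determined before episode $m$, and $|\iota|\le H$. By Azuma–Hoeffding, with probability at least $1-p/2$, replacing the expectations by their values at $(x_h^m,a_h^m)$ costs $\widetilde O(H^2\sqrt M)$ in total. By (14) and $\beta_\diamond\ge H$,
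$$
|\iota_{\diamond,h}^{m,m}|\le\omega\,\delta_{\diamond,h}(\mathcal W)+2\beta_\diamond\min\{1,\sigma_{\diamond,h}^m\}.
$$
At the visited pair, each query vector becomes the next data vector. Fact 2(i) and Cauchy–Schwarz therefore give
$$
\sum_{m\in\mathcal W}\min\{1,\sigma_{\diamond,h}^m(x_h^m,a_h^m)\}=\widetilde O\big(\sqrt{\bar dW}\big),
$$
where $\bar d=d$ in the linear case and $\bar d=|\mathcal S||\mathcal A|$ in the tabular case. Hence
$$
E\le3D+\widetilde O\Big(H^2\sqrt M+H\sqrt{\bar dW}\sum_{\mathcal W}\beta_g\Big).
$$
Without the widening in (2), $\sum_{\mathcal W}\beta_g\le2M\beta/W$. The widening adds at most $(L/W)\sqrt W\sum_{\mathcal E}\delta_g(\mathcal E)\le2HLB/\sqrt W$. Substituting the value of $\beta$ gives the stated bounds on $E$. ∎

## Appendix B. Auxiliary facts

**Fact 1 (Exponential weights).** Let $\pi^1$ be uniform on $\mathcal A$, and let $\pi^{t+1}\propto\pi^te^{\alpha q_t}$ with $q_t:\mathcal A\to[0,R_t]$. For every $a$ and $n$,
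$$
\sum_{t\le n}\big(q_t(a)-\langle q_t,\pi^t\rangle\big)\le\frac{\log|\mathcal A|}{\alpha}+\frac\alpha8\sum_{t\le n}R_t^2 .
$$
Indeed, Hoeffding's lemma gives $\log\frac{\pi^{t+1}(a)}{\pi^t(a)}\ge\alpha(q_t(a)-\langle q_t,\pi^t\rangle)-\alpha^2R_t^2/8$, and the left sides sum to at most $\log|\mathcal A|$.

**Fact 2 (Abbasi-Yadkori, Pál and Szepesvári 2011, Lemma 11 and Theorem 1).** Let $z_1,\dots,z_W\in\mathbb R^{\bar d}$ have norm at most $z_{\max}$. Put $\Lambda_t=\mathrm{Id}+\sum_{\tau<t}z_\tau z_\tau^\top$ and $\Gamma=\bar d\log(1+Wz_{\max}^2)$.

- **(i)** $\sum_t\min\{1,\|z_t\|^2_{\Lambda_t^{-1}}\}\le2\Gamma$.
- **(ii)** Suppose $(z_t)$ is predictable and $(\zeta_t)$ are martingale differences with $|\zeta_t|\le H$. With probability at least $1-q$, for all $t$,
$$
\Big\|\sum_{\tau<t}z_\tau\zeta_\tau\Big\|^2_{\Lambda_t^{-1}}\le H^2\big(\Gamma+2\log(1/q)\big).
$$

**Fact 3 (Derman and Strauch 1966).** In a fixed model, a random mixture of policies has the same reward and utility as some Markov policy. To see this, let $\pi_h(a|x)=\Pr(a_h=a\mid x_h=x)$ under the mixture. By induction on $h$, the pair $(x_h,a_h)$ has the same law under $\pi$ and under the mixture.

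## Appendix C. Proof of Proposition 1

Both examples have two actions, $d=2$, and fixed transitions with $\psi=\mathbb P$ and $\theta_h^m=1$. The printed bonus is then $LV=B_{g,I}\sqrt{2W}$, where $I$ is the current epoch or window. It is added to $Q_{g,h}^m$ before the projection.

**Budgets of epochs.** Take $H=1$, $\varphi(x_1,a)=\mathbf e_a$, $r=(0,1)$ and $b_m=1$. Let $g^m=(1,u_m)$, where $u_m$ alternates between $0$ and $1/(M-1)$. Only action 1 is feasible, so $B_\star=0$ and $B_\Delta=1$.

In every full epoch, $LV=\frac{L-1}{M-1}\sqrt{2W}\to2^{1/24}>1$, so $Q_g\equiv1$ for large $M$. The bonus also makes $Q_r(2)=1\ge Q_r(1)$. Action 2 therefore has probability at least $\frac12$ throughout these epochs. No episode has negative violation, so $\mathrm{CV}\ge(\frac12-o(1))M$.

**Budgets of windows.** Take $H=2$ and $\varphi(x_1,\cdot)=0$. Every transition is uniform on three states $y_0,y_1,y_2$. Let $\varphi(y_0,a)=\mathbf e_a$, and $\varphi(y_i,\cdot)=\mathbf e_i$ for $i=1,2$. The values of a policy depend only on $q=\pi_2(1|y_0)$.

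Put $T=M^{1/4}$. The table gives the step-2 parameters in four phases, each a whole number of windows. The threshold is the utility at $q=q^\star$, and $q^\star$ is optimal.

| Phase | Windows | $r$ | $g$ | $q^\star$ |
|---|---|---|---|---|
| 1 | $\lceil T^{0.95}\rceil$ | $(1,0)$ | $(\frac12-T^{-0.5},\frac12)$ | 0 |
| 2 | $\lceil T^{0.95}\rceil$ | $(1,0)$ | $(1,\frac12)$ | 1 |
| 3 | $\lceil T^{0.65}\rceil$ | $(1,0)$ | $(\frac12,1)$ | 0 |
| 4 | all the rest | $(0,1)$ | $(\frac12+T^{-0.6},\frac12)$ | 0 |

Here $B_\Delta,B=\Theta(1)$ and $LV=0$. Also $W=\Theta(T^2)$ and $\alpha W,\eta W=\Theta(1)$. An epoch has $\Theta(T)$ windows, so phases 1–3 lie in the first epoch.

With probability $1-o(1)$, the following holds at the $t$-th episode of every window. Each $\mathbf e_i$ has been observed at least $t/4-O(\log M)$ times, so the step-2 estimates are optimistic and have error $\widetilde O(t^{-1/2})$. The step-1 utility regression is scalar, with regressors in $[\frac14,1]$. By Azuma–Hoeffding, $v_g^m$ also has error $\widetilde O(t^{-1/2})$.

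Let $\lambda=\log\frac q{1-q}$. Apart from estimation errors, regularization and projection, each episode adds
$$
\alpha\big(r_1-r_2+\mu(g_1-g_2)\big)\ \text{ to }\lambda,\qquad
\tfrac\eta3(q^\star-q)(g_1-g_2)\ \text{ to }\mu .
$$
Per window, the absolute errors total $\widetilde O((1+\mu)/T)$ in $\lambda$ and $\widetilde O(1/T)$ in $\mu$. Since $\eta\xi=\Theta(T^{-4})$, regularization shrinks $\mu$ only by a factor $1-o(1)$ over the first $O(T^{1.2})$ windows. We now follow the phases.

1. Throughout phase 1, $\mu=O(T^{0.45})$, so $\mu|g_1-g_2|=o(1)$ and $\lambda$ gains $\Theta(1)$ per window. The phase ends with $\lambda=\Theta(T^{0.95})$ and $\mu=\Theta(T^{0.45})$.
2. In phase 2, $\lambda$ gains $\Theta(1+\mu)$ per window, so $1-q$ stays exponentially small. Thus $\mu$ remains $\Theta(T^{0.45})$, and $\lambda$ reaches $\Theta(T^{1.4})$.
3. Throughout phase 3, $\mu=O(T^{0.65})$, so $\lambda$ falls by only $O(T^{1.3})$. Hence $q\ge\frac12$, and $\mu$ reaches $\Theta(T^{0.65})$.
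4. In the first $T^{1.2}$ windows of phase 4, $\mu$ changes by $o(T^{0.65})$. The error-free increment of $\lambda$ is therefore at least $\alpha$, while the errors are $o(1)$ per window. So $\lambda\ge-o(1)$, even after restarts, and $q\ge\frac13$.

These last $\Theta(T^{3.2})$ episodes each have regret $q/3\ge\frac19$. Later episodes have nonnegative regret, and phases 1–3 contain only $O(T^{2.95})$ episodes. Hence $\mathrm{DR}=\Omega(T^{3.2})=\Omega(M^{4/5})$.

The conclusion is unchanged if each of the three jumps is charged to an adjacent window. In such a window $Q_g$ saturates, and $\lambda$ and $\mu$ move by $O(1)$. Shifting the index of $b_m$ in the dual step affects only $O(1)$ updates. ∎
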